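\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of the Local Rademacher Complexity Bound\\ for Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the excess risk bound of Yousefi, Lei, Kloft, Mollaghasemi and Anagnostopoulos for Multi-Task Learning (MTL), and of the Talagrand-type inequality behind it. Concentration comes from a second-moment estimate for a single observation, iterated with Jensen's inequality. Localization comes from one integral. No entropy inequality or concentration theorem is used. The Talagrand-type inequality is obtained with smaller constants, and the risk constants originally reserved for convex classes are obtained for all classes. We also show that the printed risk bound needs a correction when its parameter $K$ is close to $1$. We prove the corrected bound for all $K>1$, and the printed bounds for $K\ge3/2$ (general constants) and $K\ge5$ (convex constants).
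\end{abstract}

\noindent{\bf Keywords:} Multi-Task Learning, Local Rademacher Complexity, Talagrand's Inequality.

\section{Introduction}

When several related prediction problems each come with few observations, it often pays to learn them together. This is the idea of Multi-Task Learning (MTL) \cite{caruana}. With $T$ tasks and $n$ observations per task, global Rademacher complexities typically give guarantees of order $1/\sqrt{nT}$ \cite{maurer}. Yousefi et al.\ \cite{ylkma} obtained faster rates in $n$ by carrying the Local Rademacher Complexity (LRC) analysis of \cite{bbm} over to MTL. Their main theorem bounds the excess risk by the fixed point of a sub-root function that dominates the LRC.

The difficult part of that theorem is concentration. The tasks have different distributions, and only the variance averaged over tasks is controlled, so Bousquet's inequality for i.i.d.\ samples \cite{bousquet} does not apply as it stands. The substitute in \cite{ylkma} rests on two theorems from the entropy method. We show that an elementary induction is enough.

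\subsection{Our Contributions}

The idea is to prove more than is needed, by allowing an arbitrary penalty $c_f$ inside the supremum. For one observation, we bound the exponential moment of $\sup_f(c_f+g_f)$ by the mean of another supremum \emph{with the same penalty}. This takes a few lines (Lemma~\ref{lem:one}). Since the contribution of all other observations is itself a penalty, the bound can be applied to each observation in turn. The result is Talagrand's inequality with Bousquet's constants, for variables that need not be identically distributed.

The risk bound follows by applying this inequality once, to a rescaled class whose mean deviation is bounded by an explicit integral. The same argument covers convex and non-convex classes.

The risk bound printed in \cite{ylkma} is false for $K$ near $1$, because an empirical excess risk can be negative (Section~\ref{sec:counter}). Theorem~\ref{thm:main} corrects it in that case only, and keeps the original hypotheses, constants and confidence level. The consequence for empirical risk minimizers, which is what the applications in \cite{ylkma} use, holds unchanged for all $K>1$.

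\subsection{Organization}

Section~\ref{sec:tal} states the concentration inequality and Section~\ref{sec:risk} the risk bound. Section~\ref{sec:disc} explains the correction and compares our proof with earlier ones. The complete proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\subsection{Previous Related Works}

Talagrand's inequality \cite{tal96} was reproved by Ledoux \cite{ledoux} with the entropy method. That method led to the sharp constants of Bousquet \cite{bousquet} in the i.i.d.\ case, and to the inequality of Klein and Rio \cite{kr} for independent variables with different distributions. The latter is the closest earlier statement to our Theorem~\ref{thm:tal}. Panchenko \cite{panchenko} gave a proof by symmetrization from concentration on the discrete cube. Samson \cite{samson} treated suprema of sums of independent variables through infimum-convolution inequalities.

In method, we are closest to the inductions on coordinates of Maurey \cite{maurey}, Talagrand \cite{tal95} and Samson. The convexity step in Lemma~\ref{lem:many} comes from that tradition. What we add is the one-variable statement on which the induction runs. Its proof combines Bennett's bound on the exponential function \cite{bennett} with a penalized, one-variable form of the variance bound in \cite[Corollary~1.1]{kr}, which we prove directly. Penalized suprema also underlie offset Rademacher complexities \cite{lrs,krv}. In \cite{krv} their tails are controlled by an exponential Efron--Stein inequality.

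On the learning side, the rescaled class is that of \cite{bbm}, and our integral is a continuous form of the peeling used there. Shao and Wu \cite{shao} extend LRC bounds for MTL to graph-dependent data, with variance conditions imposed on each task.

\subsection{Basic Assumptions \& Notation}

Task $t\in\{1,\dots,T\}$ supplies $N_t$ copies $(X_t^i,Y_t^i)$ of a pair $(X_t,Y_t)$. All observations are independent, and $n:=\min_tN_t$. For $\f=(f_1,\dots,f_T)$ we write
\[
P\f:=\frac1T\sum_{t=1}^T\E f_t(X_t),\qquad
P_n\f:=\frac1T\sum_{t=1}^T\frac1{N_t}\sum_{i=1}^{N_t}f_t(X_t^i),
\]
and likewise for functions of the pairs. Squares are taken componentwise. With independent uniform signs $\sigma_t^i$, the Rademacher complexity of a class $\F$ is
\[
\Rad(\F):=\E\sup_{\f\in\F}\frac1T\sum_{t=1}^T\frac1{N_t}\sum_{i=1}^{N_t}\sigma_t^if_t(X_t^i).
\]
For a loss $\ell$, the vector $\ell_{\f}$ has components $(x,y)\mapsto\ell(f_t(x),y)$. As in \cite{ylkma}, all suprema are taken to be measurable. This is automatic for countable classes.

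\section{Talagrand-Type Inequality for Multi-Task Learning}\label{sec:tal}

The following inequality supplies all the concentration we need. It is proved in Appendix~\ref{app:A}.

\begin{theorem}[Talagrand-type inequality for MTL]\label{thm:tal}
Let $b,r>0$. Suppose that every $\f\in\F$ satisfies $\sup_{t,x}|f_t(x)|\le b$ and $P\f^2\le r$, and put $Z:=\sup_{\f\in\F}(P\f-P_n\f)$. For every $x>0$, with probability at least $1-e^{-x}$,
\begin{align}
Z&\le\E Z+\sqrt{\frac{2x(r+4b\,\E Z)}{nT}}+\frac{2bx}{3nT}\label{eq:tal}\\
&\le4\Rad(\F)+\sqrt{\frac{2xr}{nT}}+\frac{8bx}{3nT}.\label{eq:tal2}
\end{align}
The statement also holds with $Z:=\sup_{\f\in\F}(P_n\f-P\f)$.
\end{theorem}

\begin{remark}
Under the same hypotheses, \cite[Section~2]{ylkma} gives the bound $4\Rad(\F)+\sqrt{8xr/(nT)}+12bx/(nT)$. Inequality \eqref{eq:tal2} implies it.
\end{remark}

\section{Excess MTL Risk Bounds based on Local Rademacher Complexities}\label{sec:risk}

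From now on $N_t=n$ for all $t$. We first recall the setting of \cite[Section~3]{ylkma}.

\begin{definition}[Sub-root function]
A function $\psi:[0,\infty)\to[0,\infty)$ is \emph{sub-root} if it is non-decreasing and $\psi(r)/\sqrt r$ is non-increasing on $(0,\infty)$. Its \emph{fixed point} is the number $r^*>0$ with $\psi(r^*)=r^*$.
\end{definition}

We use only the immediate consequence that $\psi(r)\le\sqrt{rr^*}$ for $r\ge r^*$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item Some $\f^*\in\F$ minimizes $P\ell_{\f}$ over $\F$.
\item For some $B'\ge1$ and all $\f\in\F$, we have $P(\f-\f^*)^2\le B'P(\ell_{\f}-\ell_{\f^*})$.
\item For some $L>0$ and all $y$, the function $\ell(\cdot,y)$ is $L$-Lipschitz.
\end{enumerate}
\end{assumption}

\begin{definition}[Multi-task LRC]
Let $V(\f):=L^2P(\f-\f^*)^2$. The LRC around $\f^*$ is
\[
\Rad(\F^*,r):=\Rad\big(\{\f\in\F:V(\f)\le r\}\big).
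\]
\end{definition}

Write $h_{\f}:=\ell_{\f}-\ell_{\f^*}$ for the excess loss, and let $B:=B'L^2$. The remainder terms of \cite{ylkma}, for general and for convex classes respectively, are
\[
\Delta_1:=\frac{560K}{B}r^*+\frac{(48Lb+28BK)x}{nT},\qquad
\Delta_2:=\frac{32K}{B}r^*+\frac{(48Lb+16BK)x}{nT}.
\]
The main theorem is proved in Appendix~\ref{app:B}.

\begin{theorem}[Distribution-dependent excess risk bound for MTL]\label{thm:main}
Let $\F$ be a class, convex or not, with $\sup_{t,x}|f_t(x)|\le b$ for all $\f\in\F$, and let Assumption~\ref{ass} hold. Let $\psi$ be sub-root with fixed point $r^*$, and suppose that $BL\,\Rad(\F^*,r)\le\psi(r)$ for all $r\ge r^*$. Fix $K>1$, $x>0$ and $j\in\{1,2\}$. With probability at least $1-e^{-x}$, both of the following hold.
\begin{enumerate}
\item Every $\f\in\F$ satisfies
\begin{equation}\label{eq:main}
Ph_{\f}\le\max\Big\{P_nh_{\f},\ \frac K{K-1}P_nh_{\f}\Big\}+\Delta_j.
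\end{equation}
\item The inequality
\begin{equation}\label{eq:printed}
Ph_{\f}\le\frac K{K-1}P_nh_{\f}+\Delta_j
\end{equation}
holds for every $\f\in\F$ with $P_nh_{\f}\ge0$. It holds for every $\f\in\F$ if $j=1$ and $K\ge3/2$, or if $j=2$ and $K\ge5$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:erm}
Under the hypotheses of Theorem~\ref{thm:main}, let $\hat{\f}$ minimize $P_n\ell_{\f}$ over $\F$. For all $K>1$ and $x>0$, with probability at least $1-e^{-x}$,
\[
P(\ell_{\hat{\f}}-\ell_{\f^*})\le\frac{32K}{B}r^*+\frac{(48Lb+16BK)x}{nT}.
\]
\end{corollary}

\begin{proof}
Take $j=2$ in \eqref{eq:main}. For $\f=\hat{\f}$, both entries of the maximum are non-positive.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Printed vs.\ Corrected Bound}\label{sec:counter}

In \cite{ylkma}, inequality \eqref{eq:printed} is asserted for all $\f$ and all $K>1$. The proof there replaces $P_nh_{\f}$ by $\frac K{K-1}P_nh_{\f}$ in an upper bound, which is valid only if $P_nh_{\f}\ge0$. The following example shows that the assertion itself fails, even for a convex class.

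Let $T=n=1$ and $\ell(a,y)=|a-y|$. Let $Y$ equal $1$ with probability $1/4$ and $0$ otherwise, and let $\F$ consist of the constants $a\in[0,1]$. Then $\f^*=0$, $h_a=a(1-2Y)$ and $Ph_a=a/2$. The hypotheses hold with $b=L=1$, $B=B'=2$, $\psi(r)=\sqrt r$ and $r^*=1$, since $\Rad(\F^*,r)\le\sqrt r/2$.

Take $x=2$ and $K=1.001$, so that $\Delta_2\le\Delta_1=96+392K<489$. If $Y=1$, then \eqref{eq:printed} at $a=1$ reads $1/2\le-1001+\Delta_j$, which is false. This event has probability $1/4>e^{-2}$.

The maximum in \eqref{eq:main} is the natural repair of the step above, and we claim no novelty for it. We have not determined the smallest $K$ for which \eqref{eq:printed} always holds with the given constants.

\subsection{Comparisons to Related Works}

The concentration proof in \cite{ylkma} starts from the exponential Efron--Stein inequality of \cite{blm}. This leaves a random variance term. Its exponential moment is handled by a second theorem, on self-bounding functions, and its mean by symmetrization and contraction. In our proof only the deterministic variances $\E g_f^2$ appear, so none of these steps is needed.

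One can instead quote Klein and Rio \cite[Theorem~1.1]{kr}, but this moves the work into their proof. That proof uses tensorization of entropy, auxiliary variables built from the conditional law of the maximizer, and a differential inequality. Panchenko's proof \cite{panchenko} takes Talagrand's inequality on the cube as an input and also leaves a random variance. Samson's proof \cite{samson} first establishes general infimum-convolution inequalities for product measures. Here, Lemmas~\ref{lem:one} and~\ref{lem:many} replace all of this.

The shorter argument is also sharp enough to give \eqref{eq:mgf}, which is exactly the bound Bousquet proved for i.i.d.\ variables. The corresponding bound in \cite{kr} grows doubly exponentially in $\lambda$.

For localization, \cite{ylkma} uses geometric peeling for general classes and a separate star-hull argument for convex ones. The integral \eqref{eq:layer} replaces both. We do not revisit the data-dependent bounds of \cite{ylkma} or its estimates of $r^*$ for particular regularizers.

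\appendix
\numberwithin{equation}{section}
\section*{Appendices}

\section{Proofs of the results in Section~\ref{sec:tal}: ``Talagrand-Type Inequality for Multi-Task Learning''}\label{app:A}

Fix $\lambda>0$. For a bounded random variable $U$, put
\[
\Lambda(U):=\frac1\lambda\log\E e^{\lambda U},\qquad
\widetilde U:=(1+2\kappa)U+\kappa\,\E U^2,\qquad\text{where }\kappa:=\frac{e^\lambda-1-\lambda}{\lambda}.
\]
In the next two lemmas, $f$ ranges over a non-empty index set, $(c_f)$ is an arbitrary bounded family of real numbers, and all families of random variables are uniformly bounded.

\begin{lemma}[One observation]\label{lem:one}
If $\E g_f=0$ and $g_f\le1$ for all $f$, then
\[
\Lambda\Big(\sup_f(c_f+g_f)\Big)\le\E\sup_f(c_f+\widetilde g_f).
\]
\end{lemma}

\begin{proof}
Adding a constant to all $c_f$ shifts both sides equally, so assume that $S:=\sup_f(c_f+g_f)$ has mean zero. Then $c_f=\E(c_f+g_f)\le0$ for every $f$, and hence $S\le1$. Since $S-c_f-g_f\ge0$,
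\[
S^2-g_f^2\le2S(S-g_f)=2S(S-c_f-g_f)+2c_fS\le2(S-c_f-g_f)+2c_fS.
\]
Taking expectations gives $\E S^2\le\E g_f^2-2c_f$.

The function $(e^u-1-u)/u^2=\int_0^1(1-s)e^{su}\,ds$ is increasing, so $S\le1$ implies $e^{\lambda S}\le1+\lambda S+\lambda\kappa S^2$. Therefore $\Lambda(S)\le\kappa\,\E S^2\le\kappa\,\E g_f^2-2\kappa c_f$. This rearranges to
\[
\Lambda(S)+(1+2\kappa)(c_f+g_f)\le c_f+\widetilde g_f\qquad\text{for every }f.
\]
Take the supremum over $f$, then the expectation, and use $\E S=0$.
\end{proof}

\begin{lemma}[Many observations]\label{lem:many}
Let $\xi_1,\dots,\xi_m$ be independent, and let $g_{f,k}$ be a function of $\xi_k$ with $\E g_{f,k}=0$ and $g_{f,k}\le1$. Then
\[
\Lambda\Big(\sup_f\Big(c_f+\sum_{k=1}^mg_{f,k}\Big)\Big)\le\E\sup_f\Big(c_f+\sum_{k=1}^m\widetilde g_{f,k}\Big).
\]
\end{lemma}

\begin{proof}
We use induction on $m$. The case $m=1$ is Lemma~\ref{lem:one}. Call the supremum on the left $S$ and the one on the right $W$, and let
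\[
U:=\sup_f\Big(c_f+\sum_{k<m}\widetilde g_{f,k}+g_{f,m}\Big).
\]
Let $\E',\Lambda'$ integrate over $\xi_1,\dots,\xi_{m-1}$ only, and let $\E_m,\Lambda_m$ integrate over $\xi_m$ only. Then
\[
\Lambda(S)=\Lambda_m(\Lambda'(S))\le\Lambda_m(\E'U)\le\E'\Lambda_m(U)\le\E'\E_mW.
\]
The first inequality is the induction hypothesis with penalty $c_f+g_{f,m}$, for fixed $\xi_m$. The third is Lemma~\ref{lem:one} with penalty $c_f+\sum_{k<m}\widetilde g_{f,k}$, for fixed $\xi_1,\dots,\xi_{m-1}$. The second follows from Jensen's inequality and Fubini's theorem, which give
\[
\E_me^{\lambda\E'[U-\Lambda_m(U)]}\le\E'\E_me^{\lambda(U-\Lambda_m(U))}=1.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:tal}}

\textbf{Step 1. From Lemma~\ref{lem:many} to a tail bound.}
In Lemma~\ref{lem:many}, take $c_f=0$. Let $S:=\sup_f\sum_kg_{f,k}$, so that $\E S\ge0$, and let $v>0$ be an upper bound on $\sup_f\sum_k\E g_{f,k}^2$. The lemma gives $\Lambda(S)\le(1+2\kappa)\E S+\kappa v$, that is,
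\begin{equation}\label{eq:mgf}
\log\E e^{\lambda(S-\E S)}\le(e^\lambda-1-\lambda)(v+2\E S).
\end{equation}
By Markov's inequality, $S-\E S\le\kappa(v+2\E S)+x/\lambda$ with probability at least $1-e^{-x}$. Choose $1/\lambda=1/3+s$, where $s:=\sqrt{(v+2\E S)/(2x)}$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, we have $\kappa\le\frac{\lambda}{2(1-\lambda/3)}=\frac1{2s}$. So, with that probability,
\begin{equation}\label{eq:tail}
S\le\E S+\sqrt{2x(v+2\E S)}+x/3.
\end{equation}

\medskip\noindent
\textbf{Step 2. Specializing to MTL.}
Index the observations by $k=(t,i)$ and set
\[
g_{\f,(t,i)}:=\frac{n}{2bN_t}\big(\E f_t(X_t)-f_t(X_t^i)\big)\le1.
\]
Then $S=nTZ/(2b)$. Since $n\le N_t$, we may take $v=nTr/(4b^2)$. Multiplying \eqref{eq:tail} by $2b/(nT)$ gives \eqref{eq:tal}.

For \eqref{eq:tal2} we use the usual symmetrization. Let $P_n'$ be the empirical mean of an independent copy $(X_t'^{\,i})$ of the sample. Then
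\begin{equation}\label{eq:sym}
\E\sup_{\f\in\F}(P\f-P_n\f)\le\E\sup_{\f\in\F}(P_n'\f-P_n\f)\le2\Rad(\F).
\end{equation}
The first step is Jensen's inequality. For the second, multiply each difference $f_t(X_t'^{\,i})-f_t(X_t^i)$ by $\sigma_t^i$, which preserves the joint law, and split the supremum in two. Now \eqref{eq:tal2} follows from \eqref{eq:sym} and
\[
\sqrt{\frac{2x(r+4b\,\E Z)}{nT}}\le\sqrt{\frac{2xr}{nT}}+\E Z+\frac{2bx}{nT}.
\]
The last assertion of the theorem follows on replacing $\F$ by $-\F$.\qed

\section{Proofs of the results in Section~\ref{sec:risk}: ``Excess MTL Risk Bounds based on Local Rademacher Complexities''}\label{app:B}

We need the standard contraction principle \cite{lt}. For completeness we include the proof from \cite{mz}.

\begin{lemma}[Contraction]\label{lem:contr}
For every non-empty $\G\subseteq\F$, we have $\Rad(\{h_{\f}:\f\in\G\})\le L\,\Rad(\G)$.
\end{lemma}

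\begin{proof}
Let $(c_f),(u_f),(a_f)$ be bounded real families with $|u_f-u_{f'}|\le|a_f-a_{f'}|$, and let $\sigma$ be a uniform sign. Then
\begin{align*}
2\E\sup_f(c_f+\sigma u_f)&=\sup_{f,f'}(c_f+c_{f'}+u_f-u_{f'})\\
&\le\sup_{f,f'}(c_f+c_{f'}+|a_f-a_{f'}|)=2\E\sup_f(c_f+\sigma a_f).
\end{align*}
Fix the sample and apply this to one sign $\sigma_t^i$ at a time, replacing the excess loss at $(X_t^i,Y_t^i)$ by $Lf_t(X_t^i)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

By Assumption~\ref{ass}, the components of $h_{\f}$ are bounded by $2Lb$ in absolute value, and
\[
Ph_{\f}^2\le V(\f)\le B\,Ph_{\f}.
\]
Let $\tau\in(0,1)$, to be chosen in Step~3, and put
\[
\alpha:=\frac{Kr^*}B,\qquad\beta:=\frac{BKx}{nT},\qquad\mu:=\frac{4Lbx}{nT},\qquad
\eps:=\frac{16\alpha}{\tau^2}+\frac{2\beta+4\tau\mu}{1-\tau^2}+\frac{2\mu}3.
\]
Set $r:=BK\eps$, so that $r\ge r^*$. Define
\[
w_{\f}:=\frac r{\max\{r,V(\f)\}},\qquad Z:=\sup_{\f\in\F}w_{\f}\,(P-P_n)h_{\f}.
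\]

\noindent
\textbf{Step 1. Controlling the mean of $Z$.}
Let $G(s):=\sup_{V(\f)\le s}(P-P_n)h_{\f}$. This is non-negative, because $\f^*$ takes part in the supremum. By \eqref{eq:sym} and Lemma~\ref{lem:contr},
\[
\E G(s)\le2L\,\Rad(\F^*,s)\le\frac{2\psi(s)}B\le\frac{2\sqrt{sr^*}}B\qquad(s\ge r^*).
\]
Since $w_{\f}=\int_r^\infty\mathbf 1\{V(\f)\le s\}\,rs^{-2}\,ds$, we have $Z\le\int_r^\infty G(s)\,rs^{-2}\,ds$. Hence
\begin{equation}\label{eq:layer}
\E Z\le\int_r^\infty\frac{2\sqrt{sr^*}}B\,\frac r{s^2}\,ds=\frac{4\sqrt{rr^*}}B=4\sqrt{\alpha\eps}\le\tau\eps.
\end{equation}

\medskip\noindent
\textbf{Step 2. Controlling the deviations.}
The functions $w_{\f}h_{\f}$ are bounded by $2Lb$ and satisfy $P(w_{\f}h_{\f})^2\le w_{\f}^2V(\f)\le r$. By \eqref{eq:tal} and \eqref{eq:layer}, with probability at least $1-e^{-x}$,
\begin{align*}
Z&\le\E Z+\sqrt{2\beta\eps+4\mu\,\E Z}+\frac\mu3\\
&\le\sqrt\eps\,\Big(4\sqrt\alpha+\sqrt{2\beta+4\tau\mu}\Big)+\frac\mu3
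\le\sqrt{\eps\Big(\eps-\frac{2\mu}3\Big)}+\frac\mu3\le\eps.
\end{align*}
The third inequality is Cauchy--Schwarz, in the form $(p+q)^2\le p^2/\tau^2+q^2/(1-\tau^2)$. The fourth is the inequality of arithmetic and geometric means. On this event, dividing by $w_{\f}$ shows that every $\f\in\F$ satisfies
\begin{equation}\label{eq:key}
Ph_{\f}-P_nh_{\f}\le\max\Big\{\eps,\frac{V(\f)}{BK}\Big\}\le\max\Big\{\eps,\frac{Ph_{\f}}K\Big\}.
\end{equation}

\medskip\noindent
\textbf{Step 3. Reading off the constants.}
Take $\tau=1/3$ if $j=1$, and $\tau=4/5$ if $j=2$. These choices give, respectively,
\[
\eps=144\alpha+\tfrac94\beta+\tfrac{13}6\mu\le\tfrac13\Delta_1,\qquad
\eps=25\alpha+\tfrac{50}9\beta+\tfrac{86}9\mu\le\tfrac45\Delta_2,
\]
because $\Delta_1=560\alpha+28\beta+12\mu$ and $\Delta_2=32\alpha+16\beta+12\mu$.

By \eqref{eq:key}, either $Ph_{\f}\le P_nh_{\f}+\eps$ or $Ph_{\f}\le\frac K{K-1}P_nh_{\f}$. This proves \eqref{eq:main}, which coincides with \eqref{eq:printed} when $P_nh_{\f}\ge0$.

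Finally, $Ph_{\f}\ge0$, so the last maximum in \eqref{eq:key} is at most the sum of its entries. Thus $Ph_{\f}\le\frac K{K-1}(P_nh_{\f}+\eps)$ for every $\f$. We have $\frac K{K-1}\eps\le\Delta_j$ if $j=1$ and $K\ge3/2$, or if $j=2$ and $K\ge5$. This gives \eqref{eq:printed} in those cases.\qed

\end{document}
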